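\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\sigma_{\mathrm{cvx}}}
\newcommand{\sS}{\sigma_{\mathrm{sos}}}
\newcommand{\les}{\le_{\mathrm{sos}}}

\title{The Gap Between Convexity and Sum-of-Squares Convexity for Regularized Taylor Polynomials, and Its Cost for Higher-Order Newton Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several high-order methods regularize the Taylor model until it is sum-of-squares (SoS) convex, so that each iteration reduces to semidefinite programming. We ask how much more regularization this takes than convexity alone. For cubic models with a positive definite Hessian and quartic regularization, it has been suggested that a constant factor suffices. We show that the factor is unbounded. In dimension $n$ it never exceeds $n+2$, and for a Gaussian tensor and a well-conditioned Hessian it is $\Theta(\sqrt n)$ with high probability. For well-conditioned Hessians and tensors of slice rank at most $k$, we prove that the worst-case factor is $k^{1-o(1)}$. The lower bound $k^{1-\epsilon}$ holds in dimension polynomial in $k$ for each fixed $\epsilon>0$. It comes from the gap between the independence number of a graph and its Lov\'asz number. We also show that the extra regularization slows the methods down. For every order $p\ge3$, methods that take steps on SoS-convex, Euclidean-regularized Taylor models need polynomially many iterations in $n$ on a function with condition number at most three and dimension-free derivative bounds. On this function, the third-order method of Ahmadi, Chaudhry and Zhang needs $\Omega(n^{1/6})$ iterations to reduce the distance to the minimizer from $1$ to $1/2$. One gradient or Newton step achieves the same.
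\end{abstract}

\section{Introduction and Problem Set-up}

Regularization methods of order $p$ minimize a smooth function $f:\R^n\to\R$ through local models, each consisting of a Taylor polynomial and a power of the norm \cite{birgin}. For $p=3$ the model is
\begin{equation}
\tag{AR3 Model}\label{ar3}
m_3(s)=f_0+g^Ts+\frac12H[s]^2+\frac16T[s]^3+\frac\sigma4\|s\|^4,
\end{equation}
where $H$ is a symmetric matrix and $T$ is a symmetric third-order tensor. We work with the Euclidean norm, to which any weighted norm $\|\cdot\|_W$ reduces by a change of basis. The Hessian form of the model is
\begin{equation}\label{hess}
h_\sigma(s,v):=\nabla^2m_3(s)[v]^2=H[v]^2+T[s,v,v]+\sigma\big(\|s\|^2\|v\|^2+2(s^Tv)^2\big).
\end{equation}
A polynomial is convex if its Hessian form is nonnegative. It is \emph{SoS-convex} if its Hessian form is a sum of squares of polynomials in $(s,v)$. For $H\succ0$, let
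\[
\sC(H,T):=\min\{\sigma\ge0: m_3\text{ is convex}\},\qquad
\sS(H,T):=\min\{\sigma\ge0: m_3\text{ is SoS-convex}\}.
\]

These two thresholds underlie two families of algorithms. Nesterov \cite{nesterov} showed that, for convex $f$, the model is convex once $\sigma$ exceeds an absolute multiple of the Lipschitz constant of $\nabla^3f$. His methods therefore have dimension-free iteration bounds. However, convexity of quartics is NP-hard to test \cite{aopt}, whereas $\sS$ is the value of a semidefinite program. Ahmadi, Chaudhry and Zhang \cite{acz} used $\sS$ and its higher-order analogues to define Newton methods of every order with polynomial work per iteration. Zhu and Cartis \cite{zcsos} placed these models in a globally convergent adaptive framework. Since a larger $\sigma$ shortens the step, the ratio $\sS/\sC$ measures what such methods pay for a checkable certificate.

Cartis and Zhu \cite{cz} raised the comparison of the two thresholds in their study of global optimality for \eqref{ar3}. Write
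\[
\Lambda:=\max\{|T[u,v,w]|:\ \|u\|=\|v\|=\|w\|=1\},
\]
which is their weighted tensor norm for $W=I$. For $H\succeq\delta I$, they prove that $\sC\le\Lambda^2/(4\delta)$. They also state that $\sigma\ge8\Lambda^2/\delta$ ensures SoS-convexity \cite[Sec.~2.3.2]{cz}, and conclude that the two requirements agree up to a constant. We show that this last statement fails in high dimension, with $8$ or with any other constant.

Earlier comparisons of the two notions are mainly qualitative. Ahmadi and Parrilo \cite{ap} determined the degrees and dimensions in which convexity implies SoS-convexity, and Blekherman \cite{blekherman} proved that convex forms need not be SoS. More recently, \cite{zcquartic,czexact} showed that sufficient regularization makes the SoS relaxation of the model's minimum exact. That is a different property, which can hold for nonconvex models. The closest quantitative results concern SoS certificates for the norm of a Gaussian tensor \cite{hss,bgl}. At degree four and tensor order three, these lose a factor $n^{1/4}$, up to logarithms, which points to a ratio near $\sqrt n$ in our problem.

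Our worst-case results use the \emph{slice rank} of $T$. This is the least $k$ such that $T[s]^3=\sum_{i=1}^k\ell_i(s)q_i(s)$ with $\ell_i$ linear and $q_i$ quadratic. Equivalently, it is the least codimension of a subspace on which $T$ vanishes. It is at most $n$, and at most the tensor rank used in \cite{cz}. Our contributions are as follows.

\begin{enumerate}
\item We determine the worst-case exponent of the ratio in terms of the slice rank. For Hessians of bounded condition number, the ratio is $\mathcal O(k)$ (Theorem~\ref{thm upper}). For every $\epsilon>0$ and all large $k$, it can exceed $k^{1-\epsilon}$, with $H=I$ and $n\le k^{C_\epsilon}$ (Theorem~\ref{thm worst}). Thus the square-root loss of random tensors is not the worst case in this parameter. The best SoS certificate can be within a factor $\mathcal O(k^\epsilon)$ of one that bounds the $k$ slices separately.

\item For Gaussian tensors, which form the dense test set of \cite{cz}, and Hessians of bounded condition number, the ratio is $\Theta(\sqrt n)$ with high probability, without logarithmic factors (Theorem~\ref{thm gauss}). The lower bound applies to the spherical mean of \emph{any} quartic regularizer, including one chosen after seeing $T$.

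\item For every order $p\ge3$, SoS Taylor methods with Euclidean regularization have no dimension-free iteration bound, even on well-conditioned strongly convex functions (Theorem~\ref{thm iter}). The lower bound is polynomial in $n$. It holds for any rule that selects the regularization parameter and a shift of the Hessian, and it allows inexact steps.
\end{enumerate}

These results are consistent with the convergence theory of \cite{acz,zcsos} at fixed $n$. In terms of $n$ alone, we place the worst-case ratio between $c\sqrt n$ and $n+2$, and we do not close this gap.

Section~\ref{sec upper} gives the upper bounds and the dual certificates used later. Section~\ref{sec gauss} treats Gaussian tensors, and Section~\ref{sec worst} constructs the worst-case examples. Section~\ref{sec iter} proves the iteration lower bounds, and Section~\ref{sec concl} lists open questions.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, and subscripts show any other dependence. We write $q_1\les q_2$ when $q_2-q_1$ is SoS. The SoS polynomials of bounded degree form a closed convex cone, so an average of such polynomials is again SoS.

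\section{Upper Bounds and Dual Certificates for SoS-Convexification}
\label{sec upper}

If $0\prec\delta I\preceq H\preceq\Delta I$, then
\begin{equation}\label{cvx}
\frac{\Lambda^2}{12\Delta}\le\sC(H,T)\le\frac{\Lambda^2}{4\delta}.
\end{equation}
The upper bound, from \cite{cz}, holds because $h_\sigma(s,v)\ge(\delta-\Lambda\|s\|+\sigma\|s\|^2)\|v\|^2$. For the lower bound, choose unit vectors with $T[u,v,v]=-\Lambda$. Convexity then gives $0\le h_\sigma(tu,v)\le\Delta-\Lambda t+3\sigma t^2$ for all $t$.

\subsection{Bounds in Terms of the Dimension and the Slice Rank}

\begin{theorem}\label{thm upper}\textbf{(Upper Bounds)}
Let $H\succ0$.
\begin{enumerate}
\item For every $T$, we have $\sS(H,T)\le(n+2)\,\sC(H,T)$.
\item If $0\prec\delta I\preceq H\preceq\Delta I$ and $T$ has slice rank at most $k$, then
\[
\sS(H,T)\le\frac{5k\Lambda^2}{4\delta}\le15k\,\frac\Delta\delta\,\sC(H,T).
\]
\end{enumerate}
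\end{theorem}

\begin{proof}
For the first claim, let $\sigma=\sC$ and let $u$ be a unit vector. The polynomial $h_\sigma(tu,v)$ is nonnegative, and it is a quadratic form in $v$ whose coefficients are univariate polynomials in $t$. Every such polynomial is SoS \cite{clr}. Substitute $t=n\,u^Ts$ and average over $u$ on the unit sphere. We have
\[
\E[uu^T]=\frac In,\qquad \E\big[(u^Ts)^2(u^Tv)^2\big]=\frac{\|s\|^2\|v\|^2+2(s^Tv)^2}{n(n+2)}.
\]
Therefore
\[
0\les H[v]^2+T[s,v,v]+\sigma\Big(n\|s\|^2\|v\|^2+\frac{2n}{n+2}\big(\|s\|^2\|v\|^2+2(s^Tv)^2\big)\Big)\les h_{(n+2)\sigma}(s,v).
\]

For the second claim, rotate the coordinates so that $T$ vanishes on $\{s_1=\dots=s_k=0\}$. Write $s=s'+s''$ and $v=v'+v''$, where $s'$ and $v'$ retain the first $k$ coordinates, and let $T_i:=T[e_i]$. Since $T[s'',v'',v'']=0$, we have $T[s,v,v]=v^T(b_1+b_2)$ with
\[
b_1:=\sum_{i\le k}s_iT_iv,\qquad b_2:=\sum_{i\le k}\big((s'')^TT_i(v'+2v'')\big)e_i.
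\]
The Cauchy--Schwarz inequality holds in the order $\les$, by Lagrange's identity. Hence
\[
\|b_1\|^2\les k\Lambda^2\|s'\|^2\|v\|^2,\qquad \|b_2\|^2\les4k\Lambda^2\|s''\|^2\|v\|^2.
\]
For $b=b_1+b_2$, this gives $\|b\|^2\les5\|b_1\|^2+\frac54\|b_2\|^2\les5k\Lambda^2\|s\|^2\|v\|^2$. With $\sigma=5k\Lambda^2/(4\delta)$, it follows that $\delta\|v+b/(2\delta)\|^2\les h_\sigma$. The remaining inequality is \eqref{cvx}.
\end{proof}

\subsection{Certificates that a Model Is Not SoS-Convex}

\begin{definition}\textbf{(Admissible Moments)}
A finite family of symmetric $N\times N$ matrices $Z_a$ and $Z_{ab}$ is admissible if $Z_{ab}=Z_{ba}$ for all $a,b$, and the block matrix $(Z_{ab}-Z_aZ_b)_{a,b}$ is positive semidefinite.
\end{definition}

\begin{lemma}\label{lem dual}
Let $(Z_a,Z_{ab})$ be admissible. If $y^T\big(F_0+\sum_ax_aF_a+\sum_{a,b}x_ax_bF_{ab}\big)y$ is SoS in $(x,y)$, then
\begin{equation}\label{dual}
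\Big(\sum_a\tr(F_aZ_a)\Big)^2\le4\,\tr(F_0)\sum_{a,b}\tr(F_{ab}Z_{ab}).
\end{equation}
\end{lemma}

\begin{proof}
For $t\in\R$, define a linear functional entrywise by
\[
L(yy^T)=I,\qquad L(x_ayy^T)=tZ_a,\qquad L(x_ax_byy^T)=t^2Z_{ab}.
\]
The symmetry assumptions make $L$ well defined. Every polynomial that is squared in an SoS decomposition has the form $q=u_0^Ty+\sum_ax_au_a^Ty$, and
\[
L(q^2)=\Big\|u_0+t\sum_aZ_au_a\Big\|^2+t^2\sum_{a,b}u_a^T(Z_{ab}-Z_aZ_b)u_b\ge0.
\]
Applying $L$ to the given polynomial thus yields a nonnegative quadratic in $t$. Its discriminant gives \eqref{dual}.
\end{proof}

\section{The Gap for Gaussian Tensors}
\label{sec gauss}

A \emph{Gaussian tensor} is the average, over the six permutations of the indices, of an $n\times n\times n$ array of independent standard normal variables. For a three-way array $B$ with symmetric slices $B_i$, define $\Lambda(B)$ as for $T$. Let $B^\#$ be the symmetric block matrix whose $(i,j)$ block is $B_jB_i$; note the reversed order. Estimates like the following are known for partial transposes of random projections \cite{montanaro}. Appendix~\ref{app gauss} gives a short proof of the version we need.

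\begin{lemma}\label{lem gauss}
Let $B$ be a centred, jointly Gaussian array with symmetric slices and all dimensions at most $n$. Assume that $\E\langle B,X\rangle^2\le\|X\|_F^2$ for every array $X$. Then, with probability at least $1-2e^{-n}$,
\[
\Lambda(B)\le C\sqrt n\qquad\text{and}\qquad\|B^\#-\E B^\#\|\le Cn^{3/2}.
\]
\end{lemma}

For a Gaussian tensor, $\|T\|_F^2$ is chi-squared with $\binom{n+2}3$ degrees of freedom. Also, $\|T\|_F^2\le n^2\Lambda^2$. So, with probability at least $1-Ce^{-cn}$,
\begin{equation}\label{event}
\|T\|_F^2\ge cn^3,\qquad cn\le\Lambda^2\le Cn,\qquad \|T^\#-\E T^\#\|\le\mu:=Cn^{3/2}.
\end{equation}

\begin{theorem}\label{thm gauss}\textbf{(The Gap for Gaussian Tensors)}
With probability at least $1-Ce^{-cn}$, a Gaussian tensor $T$ has the following properties.
\begin{enumerate}
\item Let $H$ be any symmetric matrix and $R$ any quartic form. Let $\bar H$ and $\bar R$ be the means of $H[s]^2$ and $R(s)$ on the unit sphere. If $\frac12H[s]^2+\frac16T[s]^3+R(s)$ is SoS-convex, then
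\[
\bar H\,\bar R\ge c\sqrt n\,\Lambda^2.
\]
\item Whenever $0\prec\delta I\preceq H\preceq\Delta I$,
\[
c\sqrt n\,\frac{\Lambda^2}\Delta\le\sS(H,T)\le C\sqrt n\,\frac{\Lambda^2}\delta.
\]
In particular, $\sS/\sC=\Theta(\sqrt n)$ if $\Delta/\delta$ is bounded.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{event}. On $\R^n\otimes\R^n$, let $F$ exchange the two factors and let $\iota:=\sum_ie_i\otimes e_i$. Put $\kappa:=(n+2)/6$. Summing the covariances of the entries gives
\[
\E\sum_zT_{jaz}T_{ibz}=\kappa(\delta_{ij}\delta_{ab}+\delta_{ia}\delta_{jb}),
\]
where $\delta_{ij}$ is the Kronecker symbol. Thus
\begin{equation}\label{sharp}
T^\#=\kappa(I+\iota\iota^T)+D,\qquad\|D\|\le\mu.
\end{equation}

For the first claim, let $Z_i:=T[e_i]$ and
\[
(Z_{ij})_{ab}:=\sum_z\big(T_{iaz}T_{jbz}+T_{jaz}T_{ibz}-2T_{ijz}T_{abz}\big)+\kappa(\delta_{ia}\delta_{jb}+\delta_{ib}\delta_{ja})+3\mu\,\delta_{ij}\delta_{ab}.
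\]
This is symmetric in $(i,j)$ and in $(a,b)$. The family is admissible because, by \eqref{sharp},
\begin{align*}
(Z_{ij}-Z_iZ_j)_{i,j}&=T^\#-2T^\#F+\kappa(\iota\iota^T+F)+3\mu I\\
&=\kappa(I-F)+(D-2DF)+3\mu I\succeq0.
\end{align*}

Write $R(s)=\mathcal R[s]^4$ with $\mathcal R$ symmetric, so that $\nabla^2R(s)[v]^2=12\mathcal R[s,s,v,v]$. The three products of entries of $T$ in $Z_{ij}$ have the same full symmetrization, and their coefficients sum to zero. They therefore cancel when paired with $\mathcal R$. Since $\sum_{i,a}\mathcal R_{iiaa}=n(n+2)\bar R/3$, we obtain
\[
12\sum_{i,j,a,b}\mathcal R_{ijab}(Z_{ij})_{ab}=4(2\kappa+3\mu)\,n(n+2)\bar R.
\]
Lemma~\ref{lem dual}, applied to the Hessian form, now gives
\[
\|T\|_F^4\le16(2\kappa+3\mu)\,n^2(n+2)\,\bar H\bar R.
\]
By \eqref{event}, $\bar H\bar R\ge cn^{3/2}$, and the first claim follows.

Taking $R=\frac\sigma4\|s\|^4$ gives the lower bound in the second claim. For the upper bound, let $b:=T[s,v,\cdot]$. By \eqref{sharp},
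\[
\|b\|^2=(s\otimes v)^TT^\#(s\otimes v)\les(\kappa+\mu)\|s\|^2\|v\|^2+\kappa(s^Tv)^2.
\]
Hence $\delta\|v+b/(2\delta)\|^2\les h_\sigma$ for $\sigma=(\kappa+\mu)/(4\delta)$. Now use \eqref{event} and \eqref{cvx}.
\end{proof}

\section{The Worst-Case Gap for Tensors of Given Slice Rank}
\label{sec worst}

We now show that the exponent of $k$ in Theorem~\ref{thm upper} cannot be lowered.

\begin{theorem}\label{thm worst}\textbf{(Worst-Case Gap)}
For every $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. For every integer $k\ge C_\epsilon$, there is a nonzero symmetric tensor $T$ of slice rank at most $k$, in dimension $n\le k^{C_\epsilon}$, such that
\[
\sS(I,T)\ge k^{1-\epsilon}\Lambda^2\ge4k^{1-\epsilon}\,\sC(I,T).
\]
\end{theorem}

It is convenient to work with a finite family $A=(A_a)$ of symmetric $N\times N$ matrices. Write $A(x):=\sum_ax_aA_a$ and define
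\begin{align*}
\beta(A)&:=\max_{\|x\|=1}\|A(x)\|^2=\max_{\|y\|=1}\sum_a(y^TA_ay)^2,\qquad\qquad \nu(A):=\Big\|\sum_aA_a^2\Big\|,\\
\gamma(A)&:=\min\big\{\sigma:\ \|y\|^2+y^TA(x)y+\sigma\|x\|^2\|y\|^2\text{ is SoS}\big\}.
\end{align*}
The quantity $\beta$ will control convexity, and $\gamma$ will control SoS-convexity. For a family of $k$ matrices, completing the square as in Theorem~\ref{thm upper} gives $\gamma\le k\beta/4$. Let $\tau:=\frac1N\tr$ be the normalized trace. For admissible moments, Lemma~\ref{lem dual} gives
\begin{equation}\label{gamma}
\Big(\sum_a\tau(A_aZ_a)\Big)^2\le4\,\gamma(A)\sum_a\tau(Z_{aa}).
\end{equation}

The proof has three steps. We first encode a fixed graph so that $\beta$ is bounded by its independence number and $\gamma$ is bounded below by its Lov\'asz number, up to constants. We then take tensor powers. Finally, we compress the family to $k$ matrices.

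\subsection{From a Graph to a Family of Matrices}

Let $G$ be a graph on $\{1,\dots,k_0\}$, with edge set $E$ and independence number $\alpha$. Its Lov\'asz number has the representation \cite{ls}
\begin{equation}\label{theta}
\vartheta=\max\Big\{\sum_iz_i:\ Y\succeq zz^T,\ \ Y_{ii}=z_i,\ \ Y_{ij}=0\text{ for }ij\in E\Big\}.
\end{equation}
We use the following theorem of Feige \cite{feige}: there are graphs with arbitrarily large $k_0$ for which
\begin{equation}\label{feige}
\vartheta\ge\alpha\,k_0\,2^{-C\sqrt{\log k_0}}.
\end{equation}

Matrices whose commutation pattern is a graph are linked to $\alpha$ and $\vartheta$ in \cite{ho,xsw}. There, the matrices at adjacent vertices anticommute. We impose no relation at adjacent vertices, which allows us to bound $\beta$ by a multiple of $\alpha$. The norm estimate in Step~1 below is of Haagerup type \cite{haagerup}; see \cite{cm} for a related bound for semicircular operators.

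\begin{lemma}\label{lem graph}
For every graph $G$, there are a finite family $A$ of positive semidefinite matrices and admissible moments $(Z_a,Z_{ab})$ such that
\[
\beta(A)\le65\alpha,\qquad\nu(A)\le k_0,\qquad\sum_a\tau(A_aZ_a)\ge\frac\vartheta2,\qquad\sum_a\tau(Z_{aa})=\vartheta.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: an infinite-dimensional estimate.} Consider the right-angled Coxeter group
\[
\mathcal W=\langle w_1,\dots,w_{k_0}\mid w_i^2=1,\ \ w_iw_j=w_jw_i\text{ for }ij\notin E\rangle,
\]
and let $|w|$ denote word length. We use three standard facts \cite{davis}.
\begin{itemize}
\item For all $i$ and $w$, we have $|w_iw|=|w|\pm1$.
\item The generators indexed by $\mathcal D(w):=\{i:|w_iw|<|w|\}$ generate a finite group. Since $w_iw_j$ has infinite order for $ij\in E$, the set $\mathcal D(w)$ is independent in $G$.
\item The group $\mathcal W$ is residually finite: any finite set of its elements remains distinct in some finite quotient.
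\end{itemize}
On $\ell^2(\mathcal W)$, set $(\lambda_i\xi)(w)=\xi(w_iw)$. Let $(J_i\xi)(w)$ equal $\xi(w_iw)$ if $i\in\mathcal D(w)$, and zero otherwise. The first fact gives $\lambda_i=J_i+J_i^*$. By the second fact and Cauchy--Schwarz,
\[
\Big\|\sum_ix_iJ_i\xi\Big\|^2=\sum_w\Big(\sum_{i\in\mathcal D(w)}x_i\xi(w_iw)\Big)^2\le\alpha\|x\|^2\|\xi\|^2.
\]
Thus $\|\sum_ix_i\lambda_i\|\le2\sqrt\alpha\,\|x\|$.

\emph{Step 2: finite matrices.} Choose $r\ge1$ with $2^r\ge k_0$, and choose $m$ with $2^r5^{k_0}4^{-m}\le1/4$. Take a finite quotient $\mathcal Q$ of $\mathcal W$ in which all elements of length at most $2m$ remain distinct. Let $U_i$ be the matrix of left multiplication by $w_i$ on $\R^{\mathcal Q}$. It is a symmetric involution. For $u\in\{0,1\}^r$, let
\[
U_{i,u}:=U_i^{u_1}\otimes\dots\otimes U_i^{u_r},
\]
a matrix of order $N=|\mathcal Q|^r$.

Fix $u\ne0$. A product of $2m$ of the matrices $U_{i,u}$ has normalized trace one if the corresponding word is trivial in $\mathcal W$, and zero otherwise. For a unit vector $x$, Step~1 therefore gives
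\[
\tau\Big(\big(\textstyle\sum_ix_iU_{i,u}\big)^{2m}\Big)\le(2\sqrt\alpha)^{2m}.
\]
So at most $4^{-m}N$ eigenvalues of $\sum_ix_iU_{i,u}$ exceed $4\sqrt\alpha$ in modulus.

Let $x$ range over a $\frac12$-net of the unit sphere with at most $5^{k_0}$ points, and let $u$ range over all nonzero values. Let $P$ be the orthogonal projector onto the orthogonal complement of all the corresponding exceptional eigenvectors. Then $\tau(I-P)\le1/4$. The norm of a vector is at most twice its largest inner product with a point of the net. Hence
\begin{equation}\label{trunc}
\sum_i(y^TU_{i,u}y)^2\le64\alpha\|y\|^4\qquad\text{for all }u\ne0\text{ and }y\in\operatorname{range}P.
\end{equation}

\emph{Step 3: the family.} For $\omega\in\{0,1\}^r$, define
\[
\Pi_{i,\omega}:=\bigotimes_{l=1}^r\frac{I+(-1)^{\omega_l}U_i}2=2^{-r}\sum_u(-1)^{\omega\cdot u}U_{i,u},\qquad A_{i,\omega}:=P\,\Pi_{i,\omega}P\succeq0.
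\]
For each $i$, the matrices $\Pi_{i,\omega}$ are orthogonal projectors summing to $I$. Thus $\sum_\omega A_{i,\omega}^2\preceq\sum_\omega A_{i,\omega}\preceq I$, and $\nu(A)\le k_0$. For a unit vector $y\in\operatorname{range}P$, Parseval's identity and \eqref{trunc} give
\[
\sum_{i,\omega}(y^T\Pi_{i,\omega}y)^2=2^{-r}\sum_u\sum_i(y^TU_{i,u}y)^2\le2^{-r}k_0+64\alpha\le65\alpha.
\]
Therefore $\beta(A)\le65\alpha$.

\emph{Step 4: the moments.} Let $(z,Y)$ be optimal in \eqref{theta}; note that $z_i\ge0$. For $a=(i,\omega)$ and $b=(j,\omega')$, set
\[
Z_a:=z_i\Pi_a,\qquad Z_{ab}:=Y_{ij}\Pi_a\Pi_b.
\]
If $Y_{ij}\ne0$, then $U_i$ and $U_j$ commute, and so do $\Pi_a$ and $\Pi_b$. Hence $Z_{ab}$ is symmetric and equals $Z_{ba}$. Write $(Y-zz^T)_{ij}=\zeta_i^T\zeta_j$ for suitable vectors $\zeta_i$. Then
\[
Z_{ab}-Z_aZ_b=(\zeta_i\otimes\Pi_a)^T(\zeta_j\otimes\Pi_b),
\]
so the moments are admissible. Clearly $\sum_a\tau(Z_{aa})=\sum_iz_i=\vartheta$.

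Finally, every orthogonal projector $\Pi$ satisfies
\[
\tr(P\Pi P\Pi)=\|P\Pi P\|_F^2\ge\|\Pi\|_F^2-2\|(I-P)\Pi\|_F^2=\tr\Pi-2\tr\big((I-P)\Pi\big).
\]
Summing over $\omega$ gives $\sum_\omega\tau(A_{i,\omega}\Pi_{i,\omega})\ge1-2\tau(I-P)\ge1/2$. Multiplying by $z_i$ and summing over $i$ completes the proof.
\end{proof}

\subsection{Tensor Powers and Compression}

We chose positive semidefinite matrices so that $\beta$ behaves well under tensor products. The next lemma is a form of the multiplicativity for separable measurements used by Harrow and Montanaro \cite{hm}.

\begin{lemma}\label{lem power}
Let $A$ be the family of Lemma~\ref{lem graph}, and let $A^{\otimes\ell}:=(A_{a_1}\otimes\dots\otimes A_{a_\ell})_{a_1,\dots,a_\ell}$. Then
\[
\beta(A^{\otimes\ell})\le(65\alpha)^\ell,\qquad\nu(A^{\otimes\ell})\le k_0^\ell,\qquad\gamma(A^{\otimes\ell})\ge\tfrac14(\vartheta/4)^\ell.
\]
\end{lemma}

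\begin{proof}
By convexity, any family $A'$ satisfies $\sum_b\tr(\rho A'_b)^2\le\beta(A')(\tr\rho)^2$ for all $\rho\succeq0$. View a unit vector $y$ in a tensor product as a matrix $X$. Then $y^T(A_a\otimes A'_b)y=\tr(X^TA_aX\,A'_b)$, and $X^TA_aX\succeq0$. Hence
\[
\sum_{a,b}\big(y^T(A_a\otimes A'_b)y\big)^2\le\beta(A')\sum_a\tr(XX^TA_a)^2\le\beta(A')\beta(A).
\]
Induction gives the first bound. The second holds because $\nu$ is multiplicative.

For the third, take $\ell$-fold tensor products of the matrices $Z_a$ and of the matrices $Z_{ab}$. The symmetry conditions are preserved. So is the inequality $(Z_{ab})\succeq(Z_aZ_b)$, since both block matrices are positive semidefinite. The new moments are therefore admissible, and \eqref{gamma} gives $(\vartheta/2)^{2\ell}\le4\gamma(A^{\otimes\ell})\vartheta^\ell$.
\end{proof}

Let $\Gamma(k,N)$ be the supremum of $\gamma(B)/\beta(B)$ over all nonzero families $B$ of $k$ symmetric $N\times N$ matrices. We have seen that $\Gamma(k,N)\le k/4$.

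\begin{lemma}\label{lem compress}\textbf{(Compression)}
Let $A$ be a family of any finite number of symmetric $N\times N$ matrices. For every $k\ge1$,
\[
\gamma(A)\le C\,\Gamma(k,N)\Big(\beta(A)+\frac{\nu(A)\log(2N)}k\Big).
\]
\end{lemma}

\begin{proof}
Let $X$ be a standard Gaussian matrix with $k$ rows and one column for each member of $A$. Put $B_j:=\sum_aX_{ja}A_a$ for $j\le k$.

For a fixed unit vector $x'\in\R^k$, the matrix $B(x')$ has the law of $A(\xi)$ with $\xi$ standard Gaussian. The matrix Gaussian series bound \cite{tropp} gives $\E\|A(\xi)\|\le\sqrt{2\nu(A)\log(2N)}$. Moreover, $\xi\mapsto\|A(\xi)\|$ is Lipschitz with constant $\sqrt{\beta(A)}$. Apply Gaussian concentration \cite{vershynin} at each point of a $\frac12$-net with at most $5^k$ points. For every $t\ge0$, with probability at least $1-e^{-t^2/2}$,
\[
\sqrt{\beta(B)}\le2\sqrt{2\nu(A)\log(2N)}+2\sqrt{\beta(A)}\big(\sqrt{2k\log5}+t\big).
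\]
Consequently,
\begin{equation}\label{betaB}
\big(\E\beta(B)^2\big)^{1/2}\le C\big(k\beta(A)+\nu(A)\log(2N)\big).
\end{equation}

Write $\Gamma=\Gamma(k,N)$. For every outcome of $X$, the polynomial
\[
\|y\|^2+y^TB(x')y+\Gamma\beta(B)\|x'\|^2\|y\|^2
\]
is SoS. Substitute $x'=Xx/k$ and take expectations. Since $\E X^TX=kI$, we find that
\[
\|y\|^2+y^TA(x)y+\Gamma k^{-2}\,\E\big[\beta(B)\|Xx\|^2\big]\,\|y\|^2
\]
is SoS. We have $\E\|Xx\|^4\le3k^2\|x\|^4$. By Cauchy--Schwarz, the quadratic form $\E[\beta(B)\|Xx\|^2]$ is at most $\sqrt3\,k\,(\E\beta(B)^2)^{1/2}\|x\|^2$. An inequality between quadratic forms also holds in the order $\les$. Hence $\gamma(A)\le\sqrt3\,\Gamma(\E\beta(B)^2)^{1/2}/k$, and \eqref{betaB} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm worst}}

By \eqref{feige}, we can fix a graph, depending only on $\epsilon$, with $k_0\ge2$ and $\vartheta/(260\alpha)\ge k_0^{1-\epsilon/2}$. Let $A$ be its family from Lemma~\ref{lem graph}, with matrices of order $N_0$. For $k\ge k_0$, put $\ell:=\lfloor\log k/\log k_0\rfloor$ and $N:=N_0^\ell$. Then $\nu(A^{\otimes\ell})\le k$. Lemmas~\ref{lem power} and~\ref{lem compress} give
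\[
\Gamma(k,N)\ge\frac{c\,(\vartheta/4)^\ell}{(65\alpha)^\ell+\log(2N)}\ge\frac{c\,(k/k_0)^{1-\epsilon/2}}{1+\log(2N)}.
\]
Since $\log N=\mathcal O_\epsilon(\log k)$, for all large $k$ there is a nonzero family $B$ of $k$ matrices of order $N$ with $\gamma(B)\ge\frac43k^{1-\epsilon}\beta(B)$.

On $\R^k\times\R^N$, define $T$ by
\[
T[(x,y)]^3:=3\,y^TB(x)y.
\]
Its slice rank is at most $k$, and $n=k+N\le k^{C_\epsilon}$. For $s=(x,y)$ and $v=(x',y')$,
\[
T[s,v,v]=y'^TB(x)y'+2y^TB(x')y'.
\]
For unit vectors $s$ and $v$, Cauchy--Schwarz gives
\[
T[s,v,v]^2\le\beta(B)\big(\|y'\|^4+4\|x'\|^2\|y'\|^2\big)\le\tfrac43\beta(B).
\]
Thus $\Lambda^2\le\frac43\beta(B)$.

On the other hand, take $H=I$, $s=(x,0)$ and $v=(0,y')$ in \eqref{hess}. The result is the polynomial that defines $\gamma(B)$. Hence
\[
\sS(I,T)\ge\gamma(B)\ge k^{1-\epsilon}\Lambda^2.
\]
The comparison with $\sC$ follows from \eqref{cvx}.\qed

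\section{Iteration Complexity of SoS Taylor Methods}
\label{sec iter}

Fix $p\ge3$, and let $p'$ be the smallest even integer greater than $p$. Let $T_p(x,s)$ be the $p$th-order Taylor polynomial of $f$ at $x$.

\begin{definition}\label{def method}\textbf{(SoS Taylor Method)}
At each iterate $x_i$, an SoS Taylor method of order $p$ chooses $\delta_i\ge0$ and $\sigma_i\ge0$, by any rule, such that
\begin{equation}\tag{SoS Taylor Model}\label{model}
m(s)=T_p(x_i,s)+\frac{\delta_i}2\|s\|^2+\frac{\sigma_i}{p'}\|s\|^{p'}
\end{equation}
is SoS-convex. It then sets $x_{i+1}=x_i+s_i$, where $s_i$ is any vector with $m(s_i)\le m(0)$.
\end{definition}

Rejected steps are included as $s_i=0$. The definition covers the higher-order Newton method of \cite{acz}, which takes $\delta_i=0$ whenever $\nabla^2f(x_i)\succ0$. It also covers the adaptive method of \cite{zcsos}. We first extend the Gaussian lower bound to Euclidean regularizers of every even degree. The proof is in Appendix~\ref{app high}.

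\begin{lemma}\label{lem high}
With probability at least $1-Ce^{-cn}$, a Gaussian tensor $T$ has the following property. Let $\hat T:=T/\Lambda$, let $d\ge1$ be an integer, and let $H\preceq hI$ with $h>0$. If $\sigma\ge0$ and
\[
\frac12H[s]^2+\frac16\hat T[s]^3+\frac\sigma{2d+2}\|s\|^{2d+2}
\]
is SoS-convex, then $\sigma h^{2d-1}\ge c_d\sqrt n$.
\end{lemma}

\begin{theorem}\label{thm iter}\textbf{(No Dimension-Free Iteration Bound)}
For every sufficiently large $n$, there is a function $f\in\mathcal C^\infty(\R^n)$, minimized at the origin, that satisfies
\[
\tfrac12I\preceq\nabla^2f(x)\preceq\tfrac32I,\qquad\|\nabla^jf(x)\|\le C_j\quad(j\ge3)
\]
for all $x$, and for which the following hold from every starting point with $\|x_0\|=1$.
\begin{enumerate}
\item Gradient descent with unit step size satisfies $\|x_{i+1}\|\le\frac12\|x_i\|$. Newton's method satisfies $\|x_{i+1}\|\le\frac12\|x_i\|^2$.
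\item For every $p\ge3$, every SoS Taylor method of order $p$ needs at least $c_p\,n^{1/(4p'-8)}$ iterations to reach $\|x_i\|\le\frac12$.
\item If the method takes $\delta_i=0$ throughout, it needs at least $c_p\,n^{1/(2p'-2)}$ iterations.
\end{enumerate}
For $p=3$, these two bounds are $\Omega(n^{1/8})$ and $\Omega(n^{1/6})$.
\end{theorem}

\begin{proof}
Take $\hat T$ with the property in Lemma~\ref{lem high}. Fix a smooth function $\chi$ that equals one on $(-\infty,4]$ and zero on $[9,\infty)$. Let
\[
f(x):=\frac12\|x\|^2+\frac\eta6\,\chi(\|x\|^2)\,\hat T[x]^3.
\]
Since $\hat T$ has norm one, the $j$th derivative of the second term has operator norm at most $\eta C_j$. Choose the absolute constant $\eta>0$ so that this is at most $\frac12$ for $j=2,3$. The stated derivative bounds follow. The first claim then follows from
\[
\|x-\nabla f(x)\|\le\tfrac12\|x\|,\qquad\|\nabla^2f(x)x-\nabla f(x)\|\le\tfrac14\|x\|^2.
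\]

Now consider an iterate with $\|x_i\|\le\frac32$, and put $h:=\frac32+\delta_i$. Near $x_i$, the function $f$ is a cubic polynomial. So \eqref{model} has tensor $\eta\hat T$ and no Taylor terms of higher degree. Its gradient $g$ and Hessian $H$ at $s=0$ satisfy $\|g\|\le3$ and $\frac h3I\preceq H\preceq hI$. Lemma~\ref{lem high}, applied to $m/\eta$ with $2d+2=p'$, gives
\begin{equation}\label{big}
\sigma_ih^{p'-3}\ge c_p\sqrt n.
\end{equation}

Write $s_i=tu$ with $t\ge0$ and $\|u\|=1$. Put $a:=H[u]^2$ and $b:=\eta\hat T[u]^3$. The model is convex, so its second derivative along $u$ is nonnegative at the points $\pm\frac25tu$. This gives
\[
\frac{|b|t^3}6\le\frac5{12}at^2+\frac{p'-1}6\Big(\frac25\Big)^{p'-3}\sigma_it^{p'}\le\frac5{12}at^2+\frac4{5p'}\sigma_it^{p'},
\]
where the second inequality holds for every $p'\ge4$. Therefore
\[
0\ge m(s_i)-m(0)\ge-3t+\frac{ht^2}{36}+\frac{\sigma_it^{p'}}{5p'}.
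\]
It follows that $ht\le108$ and $\sigma_it^{p'-1}\le15p'$. Combining these with \eqref{big} gives $t^{2p'-4}\le C_pn^{-1/2}$. If $\delta_i=0$, then $h=\frac32$, and we obtain $t^{p'-1}\le C_pn^{-1/2}$.

These step bounds hold while the iterates remain in the annulus $\frac12<\|x\|<\frac32$. Leaving the annulus from $\|x_0\|=1$ requires a path of length at least $\frac12$. This proves the last two claims.
\end{proof}

\begin{remark}(The Certificate Causes the Slowdown)
The third derivative of this $f$ has a Lipschitz constant $L\le C$. Convexity of $f$ gives
\[
0\preceq\nabla^2f(x+s)\preceq\nabla^2f(x)+\nabla^3f(x)[s]+\tfrac L2\|s\|^2I.
\]
As in \cite{nesterov}, every third-order model of $f$ with $\sigma\ge L/2$ is therefore convex. For $p=3$, the large parameter in \eqref{big} is needed only to obtain the SoS certificate.
\end{remark}

\section{Conclusions and Future Work}
\label{sec concl}

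For well-conditioned Hessians, SoS-convexification of \eqref{ar3} requires $\Theta(\sqrt n)$ times as much regularization as convexification when the tensor is Gaussian. Over tensors of slice rank at most $k$, the worst-case factor is $k^{1-o(1)}$. At every order $p\ge3$, the methods of Definition~\ref{def method} can need polynomially many iterations in $n$ on problems that are easy for gradient descent.

Three questions remain open. The first is the worst-case exponent in terms of $n$, which lies in $[\frac12,1]$. Theorem~\ref{thm worst} does not settle it, because the dimension in that construction is a large power of $k$. The second is the correct iteration exponent in Theorem~\ref{thm iter}; we do not claim that ours are optimal. The third is whether other regularizers can avoid the slowdown. Theorem~\ref{thm gauss} shows that any quartic regularizer must be large on average for a Gaussian tensor, but it leaves open the possibility of one that is small along the step.

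\appendix

\section{Proof of Lemma~\ref{lem gauss}}
\label{app gauss}

We use the following consequence of a union bound over nets \cite{vershynin}. Consider a centred Gaussian bilinear or trilinear form on spaces of dimension at most $M$. Suppose that its variance at unit vectors is at most $\varsigma^2$. Then its maximum over unit vectors has $L^q$ norm at most $C\varsigma\sqrt{M+q}$. Taking $M=q=n$ gives $\|\Lambda(B)\|_{L^n}\le C\sqrt n$.

Let $B'$ be an independent copy of $B$, and let $Q(B,B')$ have $(i,j)$ block $B_jB'_i$. Thus $B^\#=Q(B,B)$. The arrays $B^\pm:=(B\pm B')/\sqrt2$ are independent copies of $B$, and
\[
Q(B,B)-Q(B',B')=Q(B^+,B^-)+Q(B^-,B^+).
\]
By Jensen's inequality, the $L^n$ norm of $\|B^\#-\E B^\#\|$ is at most twice that of $\|Q(B,B')\|$.

Condition on $B$. For unit block vectors $u=(u_i)$ and $w=(w_j)$,
\[
u^TQ(B,B')w=\langle B',X\rangle,\qquad X_{izb}:=\Big(\sum_j(w_j)_b\,B_ju_i\Big)_z.
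\]
The conditional variance is at most
\[
\|X\|_F^2\le\Lambda(B)^2\sum_{i,b}\|u_i\|^2\sum_j(w_j)_b^2=\Lambda(B)^2.
\]
The net bound with $M=n^2$ shows that the conditional $L^n$ norm of $\|Q(B,B')\|$ is at most $Cn\Lambda(B)$. Its unconditional $L^n$ norm is therefore at most $Cn^{3/2}$. Markov's inequality for the $n$th moments gives both claims.\qed

\section{Proof of Lemma~\ref{lem high}}
\label{app high}

Split the coordinates into two blocks $S$ and $V$, of sizes $k=\lfloor n/2\rfloor$ and $N=n-k$. For $i\in S$, let $B_i$ be the $V\times V$ submatrix of $T[e_i]$. The array $B$ satisfies the assumption of Lemma~\ref{lem gauss}. Its slices are independent, so $\E B^\#$ is block diagonal and has norm at most $n$. Also, $3\|B\|_F^2$ is chi-squared with $k\binom{N+1}2$ degrees of freedom.

Put $A_i:=B_i/\Lambda$. Together with \eqref{event}, these facts show that, with probability at least $1-Ce^{-cn}$,
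\begin{equation}\label{Aprops}
\|A_i\|\le1,\qquad\|A^\#\|\le C\sqrt n,\qquad a_0:=\frac1k\sum_i\tau(A_i^2)\ge c.
\end{equation}
Restrict the Hessian form to $s\in\R^S$ and $v\in\R^V$, so that $s^Tv=0$. Use $H\preceq hI$ and replace $s$ by $-ts/\sqrt k$. For every $t$, the polynomial
\begin{equation}\label{poly}
h\|v\|^2-\frac t{\sqrt k}\sum_is_i\,v^TA_iv+\frac{\sigma t^{2d}}{k^d}\|s\|^{2d}\|v\|^2
\end{equation}
is then SoS. We construct a linear functional that is nonnegative on the squares that can occur.

For a tuple $I=(i_1,\dots,i_j)\in S^j$, write $s_I=s_{i_1}\cdots s_{i_j}$ and $A_I=A_{i_1}\cdots A_{i_j}$. Every polynomial that is squared in a decomposition of \eqref{poly} has the form
\[
q=\sum_{j=0}^dq_j,\qquad q_j=\sum_{I\in S^j}s_I\,u_I^Tv,
\]
where the vectors $u_I$ are invariant under permutations of $I$. Let $|q|^2:=\sum_{j}\sum_{I\in S^j}\|u_I\|^2$.

\emph{An almost positive functional.} For $0\le j\le2d$ and $I\in S^j$, set
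\[
L_1(s_I\,vv^T):=\frac{k^{-j/2}}N\sum_\pi A_{\pi I},
\]
where $\pi$ ranges over all $j!$ orderings of the positions of $I$. The right side is a symmetric matrix and is symmetric in $I$, so $L_1$ is well defined.

Expand $L_1(q^2)$ over pairs of tuples $(I,J)$ and over the orderings of their concatenation. The orderings that place every position of $I$ before every position of $J$ contribute
\[
\frac1N\Big\|\sum_{j=0}^dj!\,k^{-j/2}\sum_{I\in S^j}A_Iu_I\Big\|^2\ge0.
\]
In any other ordering, some position of $J$ is immediately followed by a position of $I$. Fix such an ordering and such a pair of positions. Let $I$ and $J$ have lengths $j$ and $j'$, and consider the block matrix of the ordered products, indexed by $(I,J)$.

If all other indices are fixed, the resulting submatrix is $A^\#$ multiplied on both sides by block diagonal contractions. The whole matrix is a $k^{j-1}\times k^{j'-1}$ array of such submatrices. Its norm is therefore at most $k^{(j+j')/2-1}\|A^\#\|$. It enters the expansion with weight $k^{-(j+j')/2}/N$. By \eqref{Aprops},
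\begin{equation}\label{almost}
L_1(q^2)\ge-\frac{C_d}{N\sqrt n}\,|q|^2.
\end{equation}

\emph{Restoring positivity.} Let $L_0$ be $1/N$ times the expectation under the following law. The vector $v$ is standard Gaussian, and $s=\rho\xi$, where $\xi$ is standard Gaussian and $\rho$ is uniform on $[-1,1]$. The three are independent. The moment matrix of $(1,\rho,\dots,\rho^d)$ is positive definite, so
\[
NL_0(q^2)\ge c_d\sum_j\E q_j(\xi,v)^2\ge c_d|q|^2.
\]
The last inequality holds because the component of $q_j$ of Hermite degree $j$ in $\xi$ has second moment $j!\sum_{I\in S^j}\|u_I\|^2$. By \eqref{almost}, the functional $L:=L_1+\varepsilon L_0$ is nonnegative on every $q^2$ for a suitable $\varepsilon=C_d/\sqrt n$.

\emph{Evaluation.} We have $L(\|v\|^2)=1+\varepsilon$ and $L\big(\sum_is_iv^TA_iv\big)=a_0\sqrt k$. The expansion of $\|s\|^{2d}$ has $k^d$ terms, and $\|A_I\|\le1$. Thus
\[
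L\big(\|s\|^{2d}\|v\|^2\big)\le(2d)!+C_d\,\varepsilon k^d.
\]
Applying $L$ to \eqref{poly} gives, for a constant $K$ depending only on $d$,
\[
0\le Kh-a_0t+K\sigma t^{2d}n^{-1/2}\qquad\text{for all }t.
\]
Take $t=2Kh/a_0$. Then $\sigma t^{2d}\ge h\sqrt n$, and since $a_0\ge c$, we conclude that $\sigma h^{2d-1}\ge c_d\sqrt n$.\qed

\end{document}
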